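# Erasing by appending: a short proof of the learning-to-erase theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Zhang, and Preskill showed that a learning algorithm for a class of $m$ pure states can erase many copies of an unknown member at work cost $k_BT\ln m$. They also showed that this cost is optimal, and that efficient protocols cannot reach the optimum for pseudorandom states. We give a short, elementary proof of these statements. For the upper bound, the learner's answer is appended to a thermal bath whose energy eigenstates are words. Both lower bounds follow from one inequality with a one-line proof. The argument needs no classical shadows, hypothesis selection, quasistatic process, or imported form of Landauer's principle.

---

How much machinery does it take to show that learning makes erasure cheap?

Suppose we hold $N$ copies of an unknown state from a known class of size $m$. Zhao, Zhang, and Preskill [1] proved that any learner for the class yields an erasure protocol of cost $k_BT\ln m$, however large $N$ is. This matches Landauer's limit [2], and the protocol is efficient whenever learning and state preparation are. For pseudorandom states, they proved that every efficient protocol pays nearly the maximal cost.

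Their proof obtains a learner from classical shadows [3] and quantum hypothesis selection [4]. It follows five registers through a reversible circuit and then resets the memory by a quasistatic sequence of swaps. Its lower bounds quote a one-shot Landauer principle [5].

We replace these ingredients with three observations.

1. A bath of words over $m$ letters implements any channel with $m$ Kraus operators in one step, at heat at most $k_BT\ln m$. "Measure, then unprepare" is such a channel.
2. Multiplying by $e^{-Q/k_BT}$, where $Q$ is the heat, turns the bath's initial Gibbs weight into its final one. This gives both optimality and hardness.
3. The Gram matrix estimate needed for optimality already supplies a learner, by Gram–Schmidt.

Each observation has precedents, credited in the Appendix. Our contribution is the resulting proof.

## I. General formulation

We use the thermodynamic model of [1, 6], with $\beta=1/k_BT$ and $T>0$. The system has zero Hamiltonian and consists of $q$ qubits, including any ancillas, which start in $|0\rangle$. A *protocol* is a unitary $U$ on the system and a bath. The bath has Hamiltonian $H=\sum_aE_a|a\rangle\langle a|$ and starts in the Gibbs state, with weights $\tau_a\propto e^{-\beta E_a}$. An infinite bath means a limit of finite ones.

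Measure the bath's energy before and after $U$, and measure the system in the computational basis at the end. The first measurement leaves the Gibbs state unchanged. On input $\sigma$, the outcomes have distribution

$$
\Pr[a,b,Z=z]=\tau_a\,\langle z,b|\,U(\sigma\otimes|a\rangle\langle a|)U^\dagger\,|z,b\rangle . \tag{1}
$$

The heat, which here equals the work, is $Q=E_b-E_a$. Erasure succeeds when $Z=0$, so the ancillas must be restored too.

Reference [1] defines the cost as the mean $W=\mathbb E\,Q$, while the one-shot principle it quotes concerns work guaranteed in a single run. We treat both notions. A protocol erases $\sigma$ *within budget $w$ and error $\delta$* if $\Pr[Z=0,\ Q\le w]\ge1-\delta$.

All the thermodynamics is contained in two lemmas, proved in Methods.

**Lemma 1 (Appending).** *Let $\mathcal E$ be a channel on the system with $m$ Kraus operators, and let $L\ge2$ be an integer. There is a protocol with $Q\le k_BT\ln m$ in every run that applies $\mathcal E$ with probability $1-1/L$, independently of the input.*

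**Lemma 2 (Heat bound).** *For every protocol and every input $\sigma$ with largest eigenvalue $\|\sigma\|$,*

$$
\Pr[Z=0,\ Q\le w]\le e^{\beta w}\|\sigma\|. \tag{2}
$$

*If $\Pr[Z\ne0]\le\delta\le1/2$, then also*

$$
\beta W\ge-\ln\|\sigma\|-f(\delta), \tag{3}
$$

*where $f(\delta)=h(\delta)+\delta q\ln2$ and $h$ is the binary entropy in nats.*

Now fix $m\ge2$ states $|\psi_x\rangle=U_x|0^n\rangle$ at pairwise trace distance at least $\epsilon$. Write $|\Psi_x\rangle$ for $|\psi_x\rangle^{\otimes N}$ together with the ancillas. The input is

$$
\rho=\sum_{x=1}^m p_x|\Psi_x\rangle\langle\Psi_x|,
$$

with an unknown prior $\{p_x\}$. A *learner* with $s$ samples and success probability $p$ takes $|\psi_x\rangle^{\otimes s}$ and outputs $x$ with probability at least $p$, for every $x$. Let $T_{\rm learn}$ be its gate count, and let $T_{\rm prep}$ be the gate count of applying $U_y$ controlled on $y$. Put

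$$
\eta_k=(m-1)(1-\epsilon^2)^{k/2}\le m\,e^{-\epsilon^2k/2}.
$$

**Theorem 1 (Learning to erase [1]).**

**(a) Learning.** *If $\eta_s<1$, there is a learner with $s$ samples and success probability $1-\eta_s$. Thus $\lceil2\epsilon^{-2}\ln(m/\delta)\rceil$ samples suffice for failure probability $\delta$.*

**(b) Erasure.** *Take any learner with $s\le N$ samples and success probability $p$. For every $L\ge2$ there is a protocol such that, for every prior,*

$$
Q\le k_BT\ln m\ \text{ in every run},\qquad \Pr[Z=0]\ge(1-1/L)\,p^2 .
$$

*The channel obtained as $L\to\infty$ leaves the system within trace distance $\sqrt{1-p^2}$ of $|0\rangle$. It can be implemented with $O(T_{\rm learn}+\log m+NT_{\rm prep})$ gates and $\lceil\log_2m\rceil$ single-qubit resets.*

**(c) Optimality.** *Let $\eta_N<1$ and take the uniform prior. Erasure within budget $w$ and error $\delta$ requires*

$$
e^{\beta w}\ge m\Bigl(1-\frac{\delta}{1-\eta_N}\Bigr).
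$$

*Hence vanishing error requires $w\ge k_BT\ln m$. Moreover, any protocol with $\Pr[Z\ne0]\le\delta\le1/2$ has $\beta W\ge\ln m-\eta_N-f(\delta)$.*

The condition $\eta_N<1$ is exactly the standing assumption on $N$ in [1]. An overlap correction to the mean is unavoidable, as Methods C shows.

*Proof.* The Gram matrix $G_k$ of the vectors $|\psi_x\rangle^{\otimes k}$ has unit diagonal, and its other entries have modulus at most $(1-\epsilon^2)^{k/2}$. By Gershgorin's theorem,

$$
(1-\eta_k)I\le G_k\le(1+\eta_k)I. \tag{4}
$$

**(a)** Apply Gram–Schmidt to the vectors $|\psi_x\rangle^{\otimes s}$ and measure in the resulting basis, completed arbitrarily. Before normalization, the $x$th vector is $v_x=\sum_{y\le x}c_y|\psi_y\rangle^{\otimes s}$ with $c_x=1$. On input $|\psi_x\rangle^{\otimes s}$, outcome $x$ has probability $\|v_x\|^2=c^\dagger G_sc\ge1-\eta_s$.

**(b)** By deferring measurements [7], write the learner as a unitary circuit $\mathcal L$ of size $O(T_{\rm learn})$, followed by reading an answer $y\in\{1,\dots,m\}$. Let $\Pi_y$ project onto answer $y$, and set

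$$
P_y=\mathcal L^\dagger\Pi_y\mathcal L,\qquad K_y=(U_y^\dagger)^{\otimes N}P_y .
$$

Since $\sum_yK_y^\dagger K_y=\sum_yP_y=I$, these $m$ operators define a channel $\mathcal E$. For every $x$,

$$
\langle0|K_x|\Psi_x\rangle=\langle\Psi_x|P_x|\Psi_x\rangle\ge p .
$$

Therefore $\langle0|\mathcal E(\rho)|0\rangle\ge p^2$, so $\mathcal E(\rho)$ is within trace distance $\sqrt{1-p^2}$ of $|0\rangle$. Lemma 1 supplies the protocol.

For the gate count, implement the isometry $\sum_yK_y\otimes|y\rangle$ by applying $\mathcal L$, copying the answer, applying $\mathcal L^\dagger$, and applying $U_y^\dagger$ to each of the $N$ states. Resetting the copied answer gives $\mathcal E$.

**(c)** For the uniform prior, $\rho$ has the same nonzero eigenvalues as $G_N/m$. By (4), its support has dimension $m$, and the maximally mixed state $\pi$ on that support satisfies

$$
(1-\eta_N)\,\pi\le\rho\le(1+\eta_N)\,\pi .
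$$

The probabilities (1) are positive and linear in the input. The event "$Z\ne0$ or $Q>w$" thus has probability at most $\delta/(1-\eta_N)$ on input $\pi$. Apply (2) with $\|\pi\|=1/m$. For the mean, apply (3) with $\|\rho\|\le(1+\eta_N)/m$. ∎

## II. Work and complexity

Theorem 1 converts a count of states into a work cost, and a fast learner into a fast eraser. Reference [1] applies it to shallow circuits, doped stabilizer states, matrix product states, and phase states. We do not revisit those applications.

For comparison with the next section, we note that any $m$ states, separated or not, can be erased at cost $k_BT\ln m$ if time is unlimited. This is the compress-to-erase bound [8]. Choose an orthonormal basis $\{e_y\}$ of the span of the $|\Psi_x\rangle$. Choose a projective measurement with $P_ye_y=e_y$ and unitaries with $V_ye_y=|0\rangle$. The Kraus operators

$$
K_y=V_yP_y \tag{5}
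$$

erase the whole span, and there are at most $m$ of them, so Lemma 1 applies.

For example, depth-$d$ lattice circuits over a finite gate set prepare $2^{O(nd)}$ states. Any number of copies of such a state can be erased at cost $O(nd)\,k_BT$.

## III. Computational hardness

An efficiently preparable family $\{|\psi_x\rangle\}$ is *pseudorandom* [9] if the following holds for every $N=\mathrm{poly}(n)$. Every polynomial-time test accepts the two states

$$
\rho_{\rm PRS}=\mathbb E_x\,(|\psi_x\rangle\langle\psi_x|)^{\otimes N},
\qquad
\rho_{\rm Haar}=\int d\psi\,(|\psi\rangle\langle\psi|)^{\otimes N}
$$

with probabilities differing by $\mathrm{negl}(n)$, a quantity that decays faster than every inverse polynomial.

The state $\rho_{\rm Haar}$ is maximally mixed on the symmetric subspace [10], which has dimension $D=\binom{2^n+N-1}{N}$. So $\|\rho_{\rm Haar}\|=1/D$. Put $W_{\rm Haar}=k_BT\ln D$.

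**Theorem 2 (Hardness of erasure [1]).** *Run a protocol on $\rho_{\rm PRS}$, with $N=\mathrm{poly}(n)$.*

**(a) Budget.** *Suppose a polynomial-time test reproduces the probability of the event $\{Z=0,\ Q\le w\}$ on every input, up to negligible error. Then*

$$
\Pr[Z=0,\ Q\le w]\le e^{\beta(w-W_{\rm Haar})}+\mathrm{negl}(n).
$$

*In particular, erasure with negligible error requires $w\ge W_{\rm Haar}-\mathrm{negl}(n)$.*

**(b) Mean.** *Suppose preparing the bath and applying $U$ take polynomial time. Suppose $\beta H=\sum_jc_jO_j$ is a given sum of polynomially many Pauli operators, with $B=\sum_j|c_j|\le\mathrm{poly}(n)$. If $\Pr[Z\ne0]$ is negligible, then $W\ge W_{\rm Haar}-\mathrm{negl}(n)$.*

These hypotheses say that one can run the protocol and observe its cost in polynomial time, which the reduction in [1] also needs. Part (b) is the quantum-bath setting of [1, Appendix D]. Part (a) covers a readable classical work source.

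Part (a) also covers polynomial-size circuits with $k$ resets, each charged $k_BT\ln2$. Realize each reset by Lemma 1 with $m=2$ and $L=2^n$. Then $Q\le k\,k_BT\ln2$ always holds, and the ideal circuit reproduces $\Pr[Z=0]$ to within $k2^{-n}$.

*Proof.* **(a)** On $\rho_{\rm Haar}$, the event has probability at most $e^{\beta w}/D$ by (2). Replacing the input by $\rho_{\rm PRS}$ changes this probability negligibly.

**(b)** Testing $Z=0$ is efficient, so $\Pr[Z\neq0]$ is negligible on $\rho_{\rm Haar}$ too. Since $q\le\mathrm{poly}(n)$, (3) shows that the mean cost on $\rho_{\rm Haar}$ is at least $W_{\rm Haar}-\mathrm{negl}(n)$.

Now run the protocol once, choose $j$ with probability $|c_j|/B$, and measure $\mathrm{sgn}(c_j)O_j$ on the bath. This efficient test has a $\pm1$ outcome whose mean is $\beta W/B$ plus a constant independent of the input. So $\beta W$ differs between the two inputs by at most $2B\cdot\mathrm{negl}(n)$, which is negligible. ∎

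Because $D\ge(2^n/N)^N$, we have

$$
W_{\rm Haar}\ge N(n-\log_2N)\,k_BT\ln2 .
$$

This is asymptotically the cost of resetting all $nN$ qubits. With unlimited time, (5) costs at most $\kappa\,k_BT\ln2$, where $\kappa$ is the key length. Since $N$ can be any polynomial, every pseudorandom family exhibits a gap.

The low-depth example of [1] comes from a particular family. If learning with errors is hard for subexponential-time quantum algorithms, then one-dimensional circuits of depth $\mathrm{polylog}(n)$ prepare pseudorandom states [11, Corollary 2]. Compiling each gate into a finite gate set to accuracy $2^{-\log^2n}$ preserves pseudorandomness and polylogarithmic depth [7]. By Section II, the unrestricted cost is then $O(n\,\mathrm{polylog}\,n)\,k_BT$. Neither theorem depends on this example.

## IV. Discussion

The two proofs compare as follows.

| Step | Reference [1] | This proof |
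|---|---|---|
| Learner | Classical shadows and hypothesis selection, quoted | Gram–Schmidt and (4) |
| Correctness | Five registers tracked through five steps | One matrix element |
| Cost | Quasistatic swaps and a limiting integral | Append one letter |
| Optimality | One-shot Landauer principle, quoted | Lemma 2 |
| Hardness | The quoted principle and energy estimation from repeated runs | Lemma 2 and single-run tests |

When compiled into gates, our channel is the circuit of [1]. The savings lie in its analysis and in the results that are no longer needed. The learner used in [1] has the practical merit of measuring one copy at a time, and Theorem 1(b) applies to it as to any other.

The lower bounds here also carry explicit error terms. This matters because a pseudorandomness reduction yields only approximate erasure of $\rho_{\rm Haar}$, to which a zero-error rank bound does not directly apply.

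## V. Methods

### A. Proof of Lemma 1

Let the bath have one basis state for each word $u$ over $\{1,\dots,m\}$ of length $|u|\in\{0,\dots,L-1\}$. Give $u$ the energy $|u|\,k_BT\ln m$. There are $m^j$ words of length $j$, each with Boltzmann factor $m^{-j}$. Hence the length is uniformly distributed in the Gibbs state.

On words of less than maximal length, define

$$
U\,|\phi\rangle|u\rangle=\sum_{y=1}^mK_y|\phi\rangle\,|uy\rangle .
$$

The words $uy$ are all distinct and $\sum_yK_y^\dagger K_y=I$, so this is an isometry. Extend it to a unitary.

With probability $1-1/L$, the initial word has less than maximal length. The system then undergoes $\mathcal E$, and $Q=k_BT\ln m$. Otherwise the bath starts at its highest energy, so $Q\le0$. ∎

*Remark (Locality).* The bath can be made local, as [1] requires. Use a chain of $L-1$ sites, each holding a letter or a blank encoded in qubits. Charge $k_BT\ln m$ per letter. Add a penalty $\Delta$ for each unused code and for each blank immediately followed by a letter. The unpenalized configurations are exactly the words. Let $U$ act as the identity on all other configurations, whose Gibbs weight vanishes as $\Delta\to\infty$. For qubit-by-qubit resets, each site has two qubits.

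### B. Proof of Lemma 2

Since $\tau_ae^{-\beta(E_b-E_a)}=\tau_b$, summing (1) over $a$ gives, for every $z$,

$$
\mathbb E\bigl[e^{-\beta Q}\,\mathbf 1_{Z=z}\bigr]
=\sum_b\tau_b\,\langle z,b|U(\sigma\otimes I)U^\dagger|z,b\rangle
\le\|\sigma\|. \tag{6}
$$

Taking $z=0$ and using $e^{-\beta Q}\ge e^{-\beta w}$ when $Q\le w$ proves (2).

For (3), multiply (6) by $r_z=\Pr[Z=z]$ and sum over $z$. Jensen's inequality gives

$$
\|\sigma\|\ge\mathbb E\,e^{-\beta Q+\ln r_Z}\ge e^{-\beta W-S(Z)},
$$

where $S(Z)$ is the Shannon entropy. Conditioning on whether $Z=0$ gives $S(Z)\le f(\delta)$. ∎

### C. Why the mean needs a correction

This example is not used above. It shows that the exact bound $k_BT\ln m$ of [1] must be read as a statement about budgets.

Take two nonorthogonal inputs. Up to phases, they are $\sqrt{r_1}\,e_1\pm\sqrt{r_2}\,e_2$, with $e_1,e_2$ orthonormal and $r_1\ne r_2$. Use the channel (5) and the bath of words, but give letter $y$ the energy $k_BT(\gamma-\ln r_y)$, where $\gamma>0$.

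Words of maximal length now have probability at most $e^{-\gamma(L-1)}$, while all energies are $O(L)$. As $L\to\infty$, the error vanishes and the mean heat on either input tends to $k_BT(h(r_1)+\gamma)$. For small $\gamma$, this is below $k_BT\ln2$.

## Appendix: Related work

**Learning and uncomputation.** Both theorems, the erasure circuit, and the comparison with Haar states are due to Zhao, Zhang, and Preskill [1]. Theirs is the only earlier proof of the full result that we know. They also use the row-sum estimate behind (4), to compute a rank. Computing, copying, and uncomputing is Bennett's method [12], and its bounded-error quantum analysis appears in [13]. Logarithmic sample bounds for state identification were known well before classical shadows [14]. Montanaro [15] gives a Gram matrix treatment close in spirit to Theorem 1(a).

**Baths with exponential degeneracy.** Such baths are standard in one-shot thermodynamics [16]. The closest construction to Lemma 1 is that of Lipka-Bartosik and Perarnau-Llobet [17], who erase a qubit with one permutation and a bath whose degeneracies double from level to level. Aksak and Turgut [18] relate the mean heat of a channel to its Kraus operators, and [5] relates work to the discarded environment. Lemma 1 is an explicit version of these ideas, with a heat bound in every run.

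**Fluctuation relations.** The exchange of Gibbs weights in (6) is the familiar step behind Jarzynski's equality. Piechocinska [19] used it to derive Landauer's principle. Equation (6) is the identity of Goold, Paternostro, and Modi [20], resolved by the final state of the system. A classical version resolved by the outcome of erasure appears in [21]. Inequality (3) also follows from the Landauer bound of [6].

**Computational limits on thermodynamic tasks.** Bostanci et al. [22] proved that pseudorandom states resist efficient compression by comparing them with Haar states. Munson et al. [23] related complexity-limited erasure to complexity-limited hypothesis testing, which is the viewpoint of Theorem 2(a). Bagci and Günhan [24] adapt the reduction of [1] to feedback engines. Their use of a bounded work readout, a test of memory return, and an entropy bound parallels our proof of Theorem 2(b). Arora et al. [25] prove related separations for work extraction from isolated systems.
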